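\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dm}{d_{\min}}
\newcommand{\dM}{d_{\max}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bq}{\bar{q}}

\begin{document}

\title{A Short Proof of Linear Convergence for Exact First-Order Distributed Methods with Time-Varying Networks and Uncoordinated Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Malaspina, Jakoveti\'c and Kreji\'c proved that a class of exact distributed gradient methods converges R-linearly over jointly connected, weight-balanced networks when the step sizes vary across nodes and iterations within suitable safeguards. We give a short, self-contained proof of their theorem. It consists of two estimates in the Euclidean norm and one induction, and it needs no small gain theorem, spectral radius computation or specially constructed norm. The same argument gives more than the original statement: any positive safeguards below an explicit threshold are admissible, whatever their ratio, and the convergence factor has a closed form.
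\end{abstract}

\section{Introduction}

Suppose that $n$ agents, linked by a network that changes over time, cooperate to solve
\begin{equation}\label{problem}
\min_{y\in\R^d} f(y),\qquad f(y)=\sum_{i=1}^n f_i(y),
\end{equation}
and that only agent $i$ has access to $f_i$. Exact first-order methods such as EXTRA \cite{extra} and DIGing \cite{diging,harnessing} reach the solution without diminishing step sizes. A common generalization of the two is given in \cite{dusan}, and a variant with spectral step sizes in \cite{dsg}. Malaspina, Jakoveti\'c and Kreji\'c \cite{mjk} combine these last two constructions. Their main result, \cite[Theorem 2]{mjk}, asserts that on jointly connected, weight-balanced digraphs there are safeguards $0<\dm<\dM$ such that the resulting methods converge R-linearly for all step sizes in $[\dm,\dM]$.

The proof in \cite{mjk}, the only one we know for the whole statement, follows the small gain approach of \cite{diging}. Three error sequences are bounded in exponentially weighted norms, the bounds are substituted into each other, and a separate lemma shows that seven coupled conditions on the rate and the safeguards can be met. One of these conditions forces $\dM/\dm<1+\mu/L$, where $L/\mu$ is the condition number of $f$. Uncoordinated step sizes also appear in \cite{luli,diging2,frost}. In particular, \cite{frost} needs no bound on their heterogeneity, for a fixed network and steps that are constant in time.

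Other techniques have been used for gradient tracking with one common step size. For a fixed network, \cite{harnessing} bounds the spectral radius of a $3\times3$ matrix. For jointly connected networks with row- and column-stochastic weights, \cite{tvab} applies eigenvalue perturbation to a block matrix whose order grows with the connectivity window. More recently, \cite{alghunaim} obtains a one-step Lyapunov inequality in a time-varying quadratic norm, defined by an infinite series of products of the weight matrices, and \cite{song} analyzes a Lyapunov function over windows for nonconvex costs. The last two papers allow stochastic gradients.

The contributions of this paper are the following.
\begin{itemize}
\item We prove \cite[Theorem 2]{mjk} from first principles. We follow one number, the larger of an optimality error and a disagreement error, and we bound it by induction. All constants are fixed in advance, so no system of conditions has to be solved.
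\item The proof applies to every pair $0<\dm\le\dM\le\hat d$, with $\hat d$ explicit. Thus no separate restriction on the spread of the step sizes is needed, as \cite[Section 4]{mjk} suggested on the basis of simulations.
\item The convergence factor is $1-\mu\dm/(2n)$. Its distance from $1$ cannot be improved by more than a factor of two.
\end{itemize}

Several ingredients are borrowed. The gradient tracking form of the iteration and the splitting into optimality, consensus and tracking errors come from \cite{diging,harnessing}, and the unrolling over a window from \cite{diging}. A weighted combination of two disagreement errors is used, in quadratic form, in \cite{alghunaim}. Induction on a maximum over a window is a standard device for asynchronous iterations \cite{bt,fj}. What we add is a choice of error measure for which these elementary steps already prove the whole theorem.

Section 2 states the assumptions and the methods. Section 3 contains the complete proof. Section 4 draws further consequences for the choice of step sizes, and Section 5 concludes.

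\section{The Model and the Methods}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $e=(1,\dots,1)^T\in\R^n$.

\medskip
\noindent{\bf Assumption A1.} Every $f_i:\R^d\to\R$ is of class $C^2$ and satisfies $\mu_iI\preceq\nabla^2f_i(y)\preceq L_iI$ for all $y$, where $0\le\mu_i\le L_i$ and $\mu:=\sum_i\mu_i>0$.

\medskip
Put $L=\sum_iL_i$. Then $\mu I\preceq\nabla^2f\preceq LI$, so \eqref{problem} has a unique solution $y^*$, and we set $x^*=e\otimes y^*$. For $x\in\R^{nd}$ with blocks $x_1,\dots,x_n\in\R^d$, let $F(x)=\sum_if_i(x_i)$. The map $\nabla F$ is $L$-Lipschitz.

At iteration $k$ the agents communicate over a digraph $G^k$ using a weight matrix $W^k$. We write $W^k_t=W^kW^{k-1}\cdots W^{k-t+1}$, with $W^k_0=I$, and we let $\W^k=W^k\otimes I$ and $\W^k_t=W^k_t\otimes I$ act on $\R^{nd}$.

\medskip
\noindent{\bf Assumption A2.} Every $W^k\in\R^{n\times n}$ is doubly stochastic, and its off-diagonal entries vanish outside the edges of $G^k$. For some integer $m\ge1$,
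\[
\nu:=\sup_{k\ge m-1}\Big\|W^k_m-\frac1nee^T\Big\|<1 .
\]

The methods start from an arbitrary $x^0\in\R^{nd}$ and from $u^0=0$, and iterate
\begin{equation}\label{it}
\begin{cases}
x^{k+1}=\W^kx^k-D^k\big(u^k+\nabla F(x^k)\big),\\
u^{k+1}=u^k+(\W^k-I)\big(\nabla F(x^k)+u^k-B^kx^k\big).
\end{cases}
\end{equation}
Here $D^k=\mathrm{diag}(d^k_1I,\dots,d^k_nI)$ collects the step sizes, and $B^k$ is $0$, $bI$ or $b\W^k$ for a constant $b\ge0$. The step sizes may be produced by any rule, including one that depends on the iterates. The case $B^k=0$ contains DIGing and the method of \cite{dsg}, and the other two cases contain the methods of \cite{dusan}.

\begin{rmk}
These are the hypotheses of \cite{mjk}, with two points made explicit. First, $\mu>0$ is implicit there and is required by \cite[Lemma 3]{mjk}. Second, the supremum in A2 is printed there over $k=0,\dots,m-1$. This is a misprint: the assumption is attributed to \cite{diging}, where the range is $k\ge m-1$, and the proof in \cite{mjk} applies it to every window. The theorem would fail with the printed range. Indeed, take $n=2$, $d=m=1$, $f_1(y)=y^2/2$, $f_2(y)=y^2$, $x^0=e$, $W^0=\frac12ee^T$ and $W^k=I$ for $k\ge1$. Then $u^k=(\frac12,-\frac12)^T$ for all $k\ge1$, and for steps in $[\dm,\dM]\subset(0,\infty)$ the first line of \eqref{it} rules out $x^k\to x^*=0$.
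\end{rmk}

\section{Convergence Analysis}

Assumptions A1 and A2 are in force from now on. Let $P=\frac1nee^T\otimes I$ and $J=I-P$, which are orthogonal projections. For $v\in\R^{nd}$ write $\bar v=\frac1n\sum_iv_i$ and $\tilde v=Jv=v-e\otimes\bar v$. Double stochasticity gives $P\W^k=\W^kP=P$ and $\|\W^k\|\le1$.

In terms of the search direction $z^k=u^k+\nabla F(x^k)$, the iteration \eqref{it} is a pair of perturbed consensus iterations,
\begin{equation}\label{track}
x^{k+1}=\W^kx^k-D^kz^k,\qquad z^{k+1}=\W^kz^k+r^k,
\end{equation}
where $r^k=\nabla F(x^{k+1})-\nabla F(x^k)-(\W^k-I)B^kx^k$. Fix the constants
\begin{equation}\label{const}
\delta=\frac{1-\nu}{4m},\qquad c=\frac{2(L+b)}{\delta},\qquad
\hat d=\frac{\delta\mu}{6c\sqrt n\,L}.
\end{equation}
Note that $\delta\le\frac14$ and $c\ge L\ge\mu$, so $\hat d\le\delta/L$. With $\bq^k=\bx^k-y^*$, define the optimality error, the disagreement error and their maximum by
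\[
a_k=\frac{\mu}{2n}\|\bq^k\|,\qquad s_k=\|\tz^k\|+c\|\tx^k\|,\qquad V_k=\max\{a_k,s_k\}.
\]

All the local directions are within $s_k$ of the same vector $g^k=\frac1n\nabla f(\bx^k)$. Indeed, \eqref{it} gives $Pu^k=Pu^0=0$, so
$z^k-e\otimes g^k=\tz^k+P\big(\nabla F(x^k)-\nabla F(Px^k)\big)$, and hence
\begin{equation}\label{dir}
\|z^k-e\otimes g^k\|\le\|\tz^k\|+L\|\tx^k\|\le s_k .
\end{equation}
We now estimate $a_k$ over one iteration and $s_k$ over one window.

\begin{lemma}\label{lemA}
Let all step sizes lie in $[0,\hat d]$, and put $\bar d^k=\frac1n\sum_id^k_i$ and $\theta_k=\mu\bar d^k/(2n)$. Then $a_{k+1}\le(1-\theta_k)V_k$ for every $k\ge0$.
\end{lemma}

\begin{proof}
We have $g^k=\frac1nH_k\bq^k$, where $H_k=\int_0^1\nabla^2f(y^*+t\bq^k)\,dt$ satisfies $\mu I\preceq H_k\preceq LI$. Averaging the first equation of \eqref{track} over the nodes gives
\[
\bq^{k+1}=\Big(I-\frac{\bar d^k}{n}H_k\Big)\bq^k-\frac1n\sum_{i=1}^nd^k_i\,(z^k_i-g^k).
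\]
Since $\bar d^k\le1/L$, the symmetric matrix in parentheses has its eigenvalues in $[0,1-2\theta_k]$. By \eqref{dir}, the last term has norm at most $\bar d^ks_k$. Multiplying by $\mu/(2n)$, we get $a_{k+1}\le(1-2\theta_k)a_k+\theta_ks_k\le(1-\theta_k)V_k$.
\end{proof}

\begin{lemma}\label{lemS}
Let all step sizes lie in $[0,\hat d]$. Then $s_k\le(1-\delta)^m\max_{k-m\le j<k}V_j$ for every $k\ge m$.
\end{lemma}

\begin{proof}
We first bound the perturbations in \eqref{track}. Both $\W^j-I$ and $(\W^j-I)B^j$ vanish on the range of $P$, and their norms are at most $2$ and $2b$. Since $x^{j+1}-x^j=(\W^j-I)x^j-D^jz^j$, it follows that
\[
\|r^j\|\le2(L+b)\|\tx^j\|+L\|D^jz^j\|\le\delta s_j+c\|D^jz^j\| .
\]
By \eqref{dir}, $\|z^j\|\le s_j+\frac{L}{\sqrt n}\|\bq^j\|\le\frac{3\sqrt nL}{\mu}V_j$. The choice of $\hat d$ therefore yields
\begin{equation}\label{pert}
\|r^j\|+c\|D^jz^j\|\le\delta s_j+2c\hat d\,\|z^j\|\le2\delta V_j .
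\end{equation}
Next, any recursion $v^{j+1}=\W^jv^j+p^j$ unrolls to
\[
v^k=\W^{k-1}_mv^{k-m}+\sum_{j=k-m}^{k-1}\W^{k-1}_{k-1-j}\,p^j .
\]
As $J\W^{k-1}_m=(\W^{k-1}_m-P)J$, Assumption A2 gives $\|\tilde v^k\|\le\nu\|\tilde v^{k-m}\|+\sum_j\|p^j\|$. Apply this to $z$ and to $cx$, add the two inequalities and use \eqref{pert}:
\[
s_k\le\nu s_{k-m}+2\delta\sum_{j=k-m}^{k-1}V_j\le(\nu+2m\delta)\max_{k-m\le j<k}V_j .
\]
Finally, $\nu+2m\delta=1-2m\delta\le(1-\delta)^m$ by Bernoulli's inequality.
\end{proof}

\begin{thm}\label{main}
Let Assumptions A1 and A2 hold, and let $B^k$ be $0$, $bI$ or $b\W^k$. Take any safeguards with
\[
0<\dm\le\dM\le\hat d=\frac{(1-\nu)^2\mu}{192\,m^2\sqrt n\,L(L+b)} .
\]
If $d^k_i\in[\dm,\dM]$ for all $i$ and $k$, then the iterates of \eqref{it} satisfy
\[
\|x^k-x^*\|=O(\lambda^k),\qquad\lambda=1-\frac{\mu\dm}{2n}\in(0,1).
\]
\end{thm}

\begin{proof}
Since $\hat d\le\delta/L$, we have $1-\delta\le\lambda<1$. Choose $C$ such that $V_j\le C\lambda^j$ for $0\le j<m$. If $k\ge m$ and this bound holds for all $j<k$, then Lemmas \ref{lemA} and \ref{lemS} give
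\[
a_k\le\lambda\cdot C\lambda^{k-1},\qquad s_k\le\lambda^m\cdot C\lambda^{k-m}.
\]
By induction, $V_k\le C\lambda^k$ for all $k$. The claim follows because
\begin{equation}\label{back}
\|x^k-x^*\|\le\|\tx^k\|+\sqrt n\,\|\bq^k\|\le\Big(\frac1c+\frac{2n^{3/2}}{\mu}\Big)V_k .
\end{equation}
\end{proof}

Taking, for example, $\dm=\hat d/2$ and $\dM=\hat d$ gives \cite[Theorem 2]{mjk}.

Three choices account for the difference in length between the two proofs. The first is to follow $\tz^k$ in place of the dual error $u^k+\nabla F(x^*)$ used in \cite{mjk}. The dual error is driven by the optimality error with a coefficient that does not shrink with the step sizes. In contrast, the optimality error enters the bound on $s_k$ only through the step $D^kz^k$, so the single estimate \eqref{pert} covers all perturbations. The second is to compare every $z^k_i$ with the same vector $g^k$. Unequal step sizes then average to $\bar d^k$, and $\dM-\dm$ never appears. The third is to bound everything by $V_k$. No estimate has to be solved and substituted into another, and $\lambda$ enters only in the final induction.

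The threshold $\hat d$ is conservative. We do not claim that it exceeds every $\dM$ allowed by the implicit conditions of \cite[Lemma 3]{mjk}. For gradient tracking with a common step size, the analyses in \cite{alghunaim,diging} give a better dependence on the condition number. As in \cite{mjk}, EXTRA is not covered, since it requires $b\dM=1$.

\section{Analytical Study of Robustness of the Methods}

This section is not needed for Theorem \ref{main}. Lemmas \ref{lemA} and \ref{lemS} make no use of a lower safeguard, so nodes may also take vanishing steps or skip their gradient steps. The next lemma records this, with a constant that does not depend on the step sizes.

\begin{lemma}\label{lemR}
Let all step sizes lie in $[0,\hat d]$, and put $\Lambda_k=\prod_{j<k}(1-\theta_j)$. Then $V_k\le3V_0\Lambda_k$ for every $k\ge0$. In particular, $x^k\to x^*$ whenever $\sum_k\sum_id^k_i=\infty$.
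\end{lemma}

\begin{proof}
Let $0<k<m$. Unroll \eqref{track} back to iteration $0$, as in Lemma \ref{lemS}, and use $\|J\W^{k-1}_kv\|=\|\W^{k-1}_k\tilde v\|\le\|\tilde v\|$ in place of A2. By \eqref{pert} and $2m\delta\le\frac12$, this gives $s_k\le V_0+\frac12\max_{j<k}V_j$. Also $a_k\le V_{k-1}$ by Lemma \ref{lemA}. By induction, $V_k\le2V_0$ for $0\le k<m$. Since $0\le\theta_j\le\delta$, we have $\Lambda_k\ge1-m\delta\ge\frac34$ in this range, so the claim holds there.

Now let $k\ge m$ and assume the claim for all smaller indices. The sequence $\Lambda_j$ is nonincreasing, so the two lemmas give
\[
a_k\le3V_0(1-\theta_{k-1})\Lambda_{k-1}=3V_0\Lambda_k,\qquad
s_k\le3V_0(1-\delta)^m\Lambda_{k-m}\le3V_0\Lambda_k .
\]
The last assertion follows from \eqref{back} and $\Lambda_k\le\exp(-\sum_{j<k}\theta_j)$.
\end{proof}

A simple example shows that these rates are nearly sharp. Take $f_i(y)=\frac{\mu}{2n}\|y\|^2$ for all $i$, a starting point $x^0=e\otimes y^0\ne0$, and steps $d^k_i=\alpha_k\in[0,\hat d]$ shared by all nodes. For any network sequence and any of the three choices of $B^k$, the iterates stay in consensus, $u^k=0$, and
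\[
x^k-x^*=\prod_{j<k}\Big(1-\frac{\mu\alpha_j}{n}\Big)\,x^0 .
\]
With $\alpha_k=\dm$, the convergence factor is exactly $1-\mu\dm/n$. Hence $1-\lambda$ in Theorem \ref{main} can at best be doubled. With $\sum_k\alpha_k<\infty$, the product has a positive limit, so the divergence condition in Lemma \ref{lemR} cannot be dropped.

\section{Conclusions}

The convergence theorem of \cite{mjk} follows from two facts. The network average performs a gradient step whose direction is wrong by at most the disagreement error. Over one window, the network removes more disagreement than the iteration creates, when both are measured against the largest recent error. One induction turns these facts into an explicit linear rate for arbitrary step sizes between any two positive safeguards below $\hat d$. It remains to be seen whether an equally short argument can reach the much larger step sizes that perform well in the experiments of \cite{mjk}.

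\end{document}
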